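\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tw}{tw}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf Exact pure Gaussian states from passive couplings, local dissipation and auxiliary modes: the square lattice suffices and strips do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which coupling graphs allow a passive oscillator network with single-site reservoirs to prepare arbitrary zero-mean pure Gaussian states exactly, when auxiliary modes and complex hopping amplitudes are available. We show that nearest-neighbour couplings in an $O(N)\times O(N)$ square lattice suffice for every $N$-mode state, with one reservoir for each distinct squeezing parameter and a relaxation time $O(N^2)$ at bounded coupling strength. In particular, one reservoir suffices for every equally squeezed state. Conversely, almost every state requires a coupling graph of treewidth $\Omega(N)$, however many auxiliary modes and reservoirs are used. Hence a minor-closed class of graphs is universal if and only if it contains all planar graphs. For almost every equally squeezed state, the number of sites and the spectral gap of our lattice are of optimal order among networks with one reservoir, bounded degree and bounded coupling strength.
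\end{abstract}

\section{Introduction}
In reservoir engineering, a quantum state is obtained as the unique steady state of a Lindblad master equation
\begin{align}\label{MME}
\frac{d}{dt}\hat\rho=-i[\hat H,\hat\rho]+\sum_{k=1}^{K}\Big(\hat c_k\hat\rho\hat c_k^*-\tfrac12\hat c_k^*\hat c_k\hat\rho-\tfrac12\hat\rho\hat c_k^*\hat c_k\Big).
\end{align}
Every pure Gaussian state arises in this way from a quadratic $\hat H$ and linear $\hat c_k$~\cite{KY12}, but these operators generally involve active couplings between distant modes. Ma, Woolley, Petersen and Yamamoto~\cite{MWPY16} therefore asked what can be prepared by a system that is simple to build. They parametrized the pure steady states of a real passive Hamiltonian with one reservoir acting on one site. Yanay and Clerk~\cite{YC18} explained such states by a chiral symmetry. Zippilli and Vitali~\cite{ZV21} allowed complex couplings and showed that the undriven modes can be prepared in exactly the equally squeezed states, which include cluster states.

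In these general results the reservoir is local, but the Hamiltonian is not: it typically couples every pair of modes. Which Hamiltonians are suited to a practical realization was left open in~\cite{ZV21}. Nearest-neighbour results are available for chains~\cite{ZLV15,MWPY17} and for particular lattices~\cite{YC18,Y20}. For a prescribed state and a prescribed set of bonds, the procedure of~\cite{Y20} imposes the symmetry and then searches numerically for a solution without dark modes. Such a solution need not exist.

This paper settles the question of geometry for exact preparation with auxiliary modes. (i) Every zero-mean pure Gaussian state that can be prepared by passive couplings and $K$ local reservoirs can be prepared by nearest-neighbour couplings on the square lattice and at most $K$ local reservoirs. The hopping amplitudes are complex in general, and real for the states of~\cite{MWPY16}. The construction is explicit and has relaxation time $O(N^2)$ for $N$ target modes. (ii) For large $N$, chains, rings, trees and strips of fixed width fail for almost every state, regardless of their size and of the number of reservoirs. (iii) For almost every equally squeezed state, no network with one reservoir, bounded degree and bounded couplings improves on the size or the spectral gap of our lattice by more than a constant factor.

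We use three known ideas. A bipartite lattice relaxes to a product of squeezed states~\cite{YC18}. A passive change of basis transforms the steady state accordingly~\cite{ZV21}. A circuit can be written into a static hopping Hamiltonian, as in Feynman's clock~\cite{F86,LT16}. The new ingredients are a planar beam splitter that is exact at all frequencies and has no dark mode, a grading of the lattice that gives the optimal relaxation rate, and the treewidth obstruction.

\textit{Notation.} The superscript ${}^*$ denotes the adjoint of an operator, taken entrywise for a column of operators. For a matrix $X$, we write $\overline X$, $X^\top$, $X^\dagger$ and $\|X\|$ for the conjugate, transpose, conjugate transpose and spectral norm. The coordinate vectors are $e_j$. ``Almost every'' refers to Haar measure. For a real rational function $f$, we put $f^\#\triangleq|f'|/(1+f^2)$. This function is continuous and bounded on $\mathbb R$, and $(1/f)^\#=f^\#$. The letter $C$ denotes absolute constants.

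\section{Preliminaries}
Let $\hat a$ be the column of annihilation operators $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$. All target states have zero mean. An $N$-mode pure Gaussian state with Gaussian graph matrix $Z$~\cite{MFL11} is the unique state annihilated by the entries of
\begin{align*}
\hat a-B\hat a^*,\qquad B\triangleq(iI_N+Z)^{-1}(iI_N-Z).
\end{align*}
This identifies the pure Gaussian states with the matrices $B=B^\top$ such that $\|B\|<1$, and we speak of ``the state $B$''. By the Takagi factorization~\cite{HJ12}, $B=U\diag[\tanh r_1,\dots,\tanh r_N]U^\top$ with $U$ unitary. The numbers $r_j\ge0$ are the \emph{squeezing parameters}. The state is \emph{equally squeezed} if they coincide.

Let $S_L$ be the $L\times L$ matrix $\diag[1,-1,1,\dots]$. After grouping equal squeezing parameters and multiplying suitable columns of $U$ by $i$, we can write every state as
\begin{align}\label{form}
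B=UB_0U^\top,\qquad B_0=\diag[\zeta_1S_{N_1},\dots,\zeta_KS_{N_K}],\qquad \zeta_k\in\mathbb C,\quad|\zeta_k|<1,
\end{align}
with $K$ equal to the number of distinct squeezing parameters.

\begin{rmk}\label{source}
The graph matrices in~\cite[Theorem~2]{MWPY16} have real orthonormal eigenvectors and eigenvalues $z_0,-1/z_0,z_0,\dots$. They are therefore of the form~\eqref{form} with $K=1$, $\zeta_1=(i-z_0)/(i+z_0)$ and $U$ real. For a system of $N+1$ modes, the states obtained there on the $N$ undriven modes are exactly $\zeta OS_NO^\top$, where $O$ is real orthogonal and $|\zeta|<1$.
\end{rmk}

A \emph{mesh of depth $\delta\ge1$} is a product $U^{(\delta)}\cdots U^{(1)}$ of unitary matrices in which $U^{(\nu)}$ is block diagonal with respect to the sets $\{d,d+1\}\cap\{1,\dots,N\}$, $d\equiv\nu\pmod2$. It is \emph{real} if all its factors are real. Every unitary matrix is a mesh of depth $2N$, and every real orthogonal matrix is a real mesh of depth $2N$. This is the decomposition of~\cite{RZBB94}: one eliminates the entry $(j,k)$, $j>k$, by a rotation of rows $j-1$ and $j$ at step $N-j+2k-1$, and pads with identity factors.

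\section{Constraints}
We consider systems of $n\ge N$ modes, also called sites. The following two constraints are imposed throughout.
\begin{enumerate}
\item[(C1)] The Hamiltonian is passive: $\hat H=\sum_{j,k}H_{jk}\hat a_j^*\hat a_k$ with $H=H^\dagger\in\mathbb C^{n\times n}$.
\item[(C2)] Each of the $K$ reservoirs acts on one site: $\hat c_k=u_k\hat a_{\ell_k}-v_k\hat a_{\ell_k}^*$ with $(u_k,v_k)\in\mathbb C^2\setminus\{0\}$.
\end{enumerate}
The \emph{coupling graph} $\mathcal G$ joins two distinct sites $j,k$ when $H_{jk}\ne0$. Our construction also meets a third constraint.
\begin{enumerate}
\item[(C3)] The sites are distinct points of $\mathbb Z^2$, and $\mathcal G$ joins only points at distance one.
\end{enumerate}
Constraint (C3) allows lattice points to be left empty and bonds to be switched off.

Under~\eqref{MME}, the mean of $\hat a$ obeys $d\langle\hat a\rangle/dt=A\langle\hat a\rangle$, where
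\begin{align}\label{drift}
A=-iH-\frac12\sum_{k=1}^K\gamma_ke_{\ell_k}e_{\ell_k}^\top,\qquad\gamma_k\triangleq|u_k|^2-|v_k|^2.
\end{align}
If $A$ is Hurwitz, the system has a unique steady state, which is Gaussian. Its \emph{spectral gap} is the distance from the spectrum of $A$ to the imaginary axis.

We designate $N$ \emph{target sites} and collect their coordinate vectors in $E\in\mathbb R^{n\times N}$. The other sites are auxiliary. The system \emph{generates} $B$ if $A$ is Hurwitz and the reduced steady state of the target sites is exactly $B$. The auxiliary sites may be in a mixed state. The setting of~\cite{MWPY16} is the case $n=N$, $K=1$, $H$ real.

The next lemma is a version of the pure-state condition of~\cite{KY12} for subsystems. It is proved in the Appendix.

\begin{lem}\label{criterion}
Suppose $A$ is Hurwitz. Let $f_k(t)\triangleq E^\top e^{At}e_{\ell_k}$ and $g(t)\triangleq E^\top e^{At}E$. The system generates $B$ if and only if
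\begin{align}\label{crit1}
u_kB\overline{f_k(t)}=v_kf_k(t)\qquad\text{for all $k$ and all $t\ge0$}.
\end{align}
In that case every singular value of $B$ is one of the numbers $|v_k/u_k|$, and
\begin{align}\label{crit2}
g(t)B=B\overline{g(t)}\qquad\text{for all $t\ge0$}.
\end{align}
\end{lem}

\section{Universality}
Our first theorem shows that the square lattice can generate every pure Gaussian state.

\begin{thm}\label{thm1}
Let $B$ be given by~\eqref{form}, where $U$ is a mesh of depth $\delta$. Then $B$ is generated by a system with $K$ reservoirs that satisfies (C1)--(C3) and has the following properties.
\begin{itemize}
\item It has $n=N(18\delta+16)$ sites, contained in a square with $2N+6\delta+6$ lattice points on each side. Moreover, $\|H\|\le13$ and $\gamma_k=2$.
\item The steady state of all $n$ modes is pure.
\item For an absolute constant $c_0>0$,
\begin{align}\label{rate}
\|e^{At}\|\le2\exp\Big(-\frac{c_0t}{\delta\max_kN_k}\Big),\qquad t\ge0.
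\end{align}
\item If the mesh is real, then $H$ is real.
\end{itemize}
In particular, every $N$-mode pure Gaussian state is generated in a square of side $14N+6$, with one reservoir for each distinct squeezing parameter and with spectral gap at least $c_0/(2N^2)$.
\end{thm}

The proofs of all the theorems are in the Appendix.

\begin{rmk}
By Lemma~\ref{criterion}, no system subject to (C1) and (C2) can use fewer reservoirs than there are distinct squeezing parameters. Thus (C3) costs neither states nor reservoirs. By Remark~\ref{source}, every state of~\cite{MWPY16} is generated by real nearest-neighbour couplings and one reservoir.
\end{rmk}

\begin{rmk}
The covariance matrix satisfies $\|V(t)-V(\infty)\|\le\|e^{At}\|^2\|V(0)-V(\infty)\|$. Hence the covariance error is reduced by a factor $\varepsilon$ in time $O(N^2\log(2/\varepsilon))$, uniformly in the target state.
\end{rmk}

\begin{rmk}
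Every $2\times2$ unitary matrix is a product of two unitary matrices whose entries all have modulus $1/\sqrt2$. If this factorization is used in Step~2 of the proof, the moduli $|H_{jk}|$ do not depend on $U$. One lattice with fixed coupling strengths and one fixed reservoir then generates all $N$-mode states with a given common squeezing parameter. Only the hopping phases have to be changed.
\end{rmk}

We turn to the converse. A tree decomposition of $\mathcal G$ is a tree whose nodes carry sets of sites, called bags. Every edge of $\mathcal G$ must lie in a bag, and the bags containing any given site must form a nonempty subtree. The \emph{treewidth} $\tw(\mathcal G)$ is the smallest possible size of a largest bag, minus one. It is at most one for a tree, two for a ring, and $\min(L_1,L_2)$ for a subgraph of the $L_1\times L_2$ lattice.

\begin{thm}\label{thm2}
$\;$
\begin{enumerate}
\item[(a)] For almost every $N\times N$ unitary matrix $U$, the following holds. If a system subject to (C1) and (C2) generates $U\Lambda U^\top$, where $\Lambda$ is diagonal with diagonal entries in $(0,1)$, then
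\begin{align}\label{tw}
\tw(\mathcal G)+1>N/14400.
\end{align}
\item[(b)] For almost every $N\times N$ real orthogonal matrix $O$, inequality~\eqref{tw} holds for every system subject to (C1) and (C2) that has real $H$ and generates $\zeta OS_NO^\top$ with $0<|\zeta|<1$.
\end{enumerate}
In both parts, the numbers of sites and reservoirs and the strengths of the couplings are unrestricted.
\end{thm}

We have not optimized the constant. Part~(b) concerns the states and Hamiltonians of~\cite{MWPY16}. The theorem shows that the side of the square in Theorem~\ref{thm1} has the optimal order in both directions: a narrow lattice cannot be rescued by making it longer.

Call a class of graphs \emph{universal} if every pure Gaussian state is generated by a system subject to (C1) and (C2) whose coupling graph is in the class. A class is \emph{minor-closed} if it is closed under deleting vertices, deleting edges and contracting edges.

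\begin{cor}
A minor-closed class of graphs is universal if and only if it contains all planar graphs.
\end{cor}
\begin{proof}
The graphs in Theorem~\ref{thm1} are planar. A minor-closed class that omits a planar graph has bounded treewidth~\cite{RS86}, so it is not universal by Theorem~\ref{thm2}.
\end{proof}

Finally, a lattice of higher dimension does not improve the order of the size or of the spectral gap.

\begin{thm}\label{thm3}
Let $N\ge2$ and $0<\zeta<1$. For almost every unitary $U$, the following holds. Suppose a system subject to (C1) and (C2), with one reservoir, $n$ sites and at most $\kappa n$ edges, generates $\zeta UU^\top$. Then
\begin{align*}
(2\kappa+1)n+4\ge N(N+1)/2,
\end{align*}
and the spectral gap is at most $2\|H\|/n$. In particular, the gap is $O(N^{-2})$ when $\kappa$ and $\|H\|$ are bounded.
\end{thm}

\section{Example}
We consider the finitely squeezed cluster states of~\cite{LWG07,ZV21}. Let $X$ be the real symmetric adjacency matrix of any weighted graph on $N$ vertices, and put
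\begin{align*}
U=(I_N+iX)(I_N+X^2)^{-1/2},\qquad B=\tanh(r)\,UU^\top.
\end{align*}
This state is obtained by applying $U$ to $N$ independent modes whose momenta $\hat p^{\,0}$ have variance $e^{-2r}/2$. A direct calculation gives $\hat p-X\hat q=(I_N+X^2)^{1/2}\hat p^{\,0}$. The cluster nullifiers $\hat p-X\hat q$ therefore have covariance $e^{-2r}(I_N+X^2)/2$.

By Theorem~\ref{thm1}, this state is generated by a nearest-neighbour lattice with the single Lindblad operator
\begin{align*}
\hat c=\sqrt2\,\big(\cosh(r)\hat a_\ell+\sinh(r)\hat a_\ell^*\big).
\end{align*}
The relaxation time is $O(N^2)$ for all $r$ and $X$. The cluster graph need not be planar or sparse.

\section{Conclusion}
With auxiliary modes and complex hopping amplitudes, nearest-neighbour passive couplings in the plane generate the same pure Gaussian states as arbitrary passive couplings, from the same number of local reservoirs. Graphs of bounded treewidth do not. Our lower bounds concern exact generation, and Theorem~\ref{thm3} concerns the slowest mode of the whole system. We leave open whether strips of fixed width can approximate all states, and whether the target sites can converge substantially faster than the auxiliary ones.

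\section{Appendix}
We begin with four lemmas needed for Theorem~\ref{thm1}. The first provides the planar beam splitter. For a unitary matrix $R$, define
\begin{align*}
\Gamma(R)\triangleq\begin{bmatrix}3I&R^\dagger\\R&3I\end{bmatrix}>0.
\end{align*}
Consider the block $\{-1,0,1\}^2\subset\mathbb Z^2$. Its \emph{terminals} are, in this order, the two \emph{entries} $(-1,0),(0,-1)$ and the two \emph{exits} $(0,1),(1,0)$.

\begin{lem}\label{splitter}
Let $R$ be a $2\times2$ unitary matrix with $|R_{11}|\ge3/5$. There are four non-terminal sites of the block and a matrix $W\in\mathbb C^{4\times4}$ such that $W^\dagger W=\Gamma(R)$. The rows of $W$ are indexed by these sites, its columns are indexed by the terminals, and its nonzero entries connect only nearest neighbours. If $R$ is real, so is $W$. If $R$ is diagonal, the site $(-1,-1)$ is not used.
\end{lem}

\begin{proof}
Let $\Phi,\Psi$ be diagonal unitary matrices. Multiplying $W$ on the right by $\diag[\Psi,\Phi^\dagger]$ replaces $R$ by $\Phi R\Psi$. It therefore suffices to treat $R=I_2$ and $R=\left[\begin{smallmatrix}c&s\\s&-c\end{smallmatrix}\right]$, where $3/5\le c<1$ and $s=\sqrt{1-c^2}$. For real $R$, the matrices $\Phi,\Psi$ can be taken real.

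For $R=I_2$, use the two paths
\begin{align}\label{idle}
(-1,0),\,(-1,1),\,(0,1),\,(1,1)\qquad\text{and}\qquad(0,-1),\,(1,-1),\,(1,0),\,(0,0),
\end{align}
each with successive couplings $\sqrt3$, $1/\sqrt3$, $\sqrt{8/3}$.

In the other case, choose $\eta\ge1$ with $\eta+1/\eta=10c/3$. Then
\begin{align*}
(3c-\eta)(3c-1/\eta)=s^2,\qquad(3-c\eta)(3-c/\eta)=9s^2.
\end{align*}
The second factor in each product is positive, so all four factors are positive. Hence $\omega(x)\triangleq\sqrt{3(3c-x)/(c(3-cx))}$ is real at $x=\eta^{\pm1}$, and $\omega(\eta)\omega(1/\eta)=1/c$. For the sites $(0,0),(-1,-1),(1,1),(1,-1)$, take
\begin{align*}
W=\begin{bmatrix}
\sqrt{c\eta}&s\sqrt{\eta/c}&\sqrt{c/\eta}&s/\sqrt{c\eta}\\
\sqrt{3-c\eta}&-s\eta/\sqrt{3-c\eta}&0&0\\
0&0&\sqrt{3-c/\eta}&-s/\big(\eta\sqrt{3-c/\eta}\big)\\
0&\omega(\eta)&0&-\omega(1/\eta)
\end{bmatrix}.
\end{align*}
Columns $1$ and $2$ are orthogonal. Column $1$ has squared norm $3$, and column $2$ has squared norm
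\begin{align*}
\frac{s^2\eta}{c}+\frac{s^2\eta^2}{3-c\eta}+\omega(\eta)^2=\frac{3s^2\eta+9c-3\eta}{c(3-c\eta)}=3.
\end{align*}
The same holds for columns $3$ and $4$, with $1/\eta$ in place of $\eta$. The inner products of the column pairs $(1,3)$, $(1,4)$, $(2,3)$, $(2,4)$ are $c$, $s$, $s$ and $(s^2-1)/c=-c$.
\end{proof}

A \emph{rooted network} is a real symmetric matrix $h$ with a distinguished site, the root, whose coordinate vector we denote by $e$. It is \emph{controllable} if no eigenvector of $h$ vanishes at the root. We define
\begin{align*}
m_h(z)\triangleq e^\top(z-h)^{-1}e,\qquad\tau(h)\triangleq\sup_{z\in\mathbb R}m_h^\#(z).
\end{align*}
Up to a factor of two, $\tau(h)$ is the largest Wigner--Smith delay~\cite{S60} of a wave reflected at the root.

\begin{lem}\label{decay}
If $h$ is controllable, then $A=-ih-ee^\top$ satisfies $\|e^{At}\|\le2\cdot2^{-t/(8\tau(h))}$ for $t\ge0$.
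\end{lem}

\begin{proof}
Since $A+A^\dagger=-2ee^\top$, the matrices $e^{At}$ are contractions. An eigenvector of $A$ with an imaginary eigenvalue would vanish at the root and be an eigenvector of $h$. Hence $A$ is Hurwitz and $2\int_0^\infty e^{At}ee^\top e^{A^\dagger t}dt=I$. For real $z$, the Sherman--Morrison formula gives
\begin{align*}
\|(-iz-A)^{-1}e\|^2=\frac{\|(z-h)^{-1}e\|^2}{|1+im_h(z)|^2}=m_h^\#(z),
\end{align*}
where the eigenvalues of $h$ are covered by continuity.

Fix a vector $x$. Let $u(t)=\sqrt2\,e^\top e^{-A^\dagger t}x$ for $t<0$ and $u(t)=0$ otherwise, so that $\|u\|_{L^2}=\|x\|$. The response $y(t)=\sqrt2\int_{-\infty}^te^{A(t-s)}e\,u(s)\,ds$ equals $e^{At}x$ for $t\ge0$. By contractivity and Plancherel's theorem,
\begin{align*}
t\|e^{At}x\|^2\le\|y\|_{L^2}^2\le2\tau(h)\|x\|^2.
\end{align*}
Thus $\|e^{At}\|\le1/2$ at $t=8\tau(h)$, and the claim follows by iteration.
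\end{proof}

Chains whose normal modes have equal overlap with the driven site were sought numerically in~\cite{ZV21}. The classical Hermite recurrence gives such a chain, and its delay can be bounded directly.

\begin{lem}\label{hermite}
Let $J$ be the $L\times L$ symmetric tridiagonal matrix with zero diagonal and $J_{j,j+1}=\frac14\sqrt{1-j/L}$, rooted at site $1$. Then $\|J\|\le1/2$, and $m_J^\#(x)\le22L$ for $|x|\le3/4$.
\end{lem}

\begin{proof}
The norm bound follows from the row sums. The characteristic polynomial of $4\sqrt L\,J$ is the Hermite polynomial $\mathrm{He}_L$. Deleting the root gives $\mathrm{He}_{L-1}=\mathrm{He}_L'/L$. Hence $m_J=P'/(LP)$, where $P(x)=\mathrm{He}_L(4\sqrt L\,x)$. Hermite's equation reads $P''=16L(xP'-LP)$, so
\begin{align*}
m_J'=-L\,(m_J^2-16x\,m_J+16).
\end{align*}
For $|x|\le3/4$, this gives $|m_J'|\le22L(1+m_J^2)$.
\end{proof}

We now transfer this grading to networks that fit in the lattice. We use two \emph{links}. Each is a path of four sites with zero diagonal and with two marked sites, the entry and the exit. In both cases the resolvent, restricted to the marked sites, has the form $\left[\begin{smallmatrix}\alpha&\beta\\\beta&\alpha\end{smallmatrix}\right]$.
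\begin{itemize}
\item Link I has couplings $\sqrt3$, $1/\sqrt3$, $\sqrt{8/3}$. Its entry and exit are the first and third sites, and the other two sites are called \emph{inner}. Here
\[
1/\beta=(z^2-2)(z^2-4)/z,\qquad\alpha/\beta=z^2-3.
\]
Its norm is $2$.
\item Link II has couplings $7,7,7$. Its entry and exit are the first and fourth sites. Here
\[
1/\beta=(z^4-147z^2+2401)/343,\qquad\alpha/\beta=(z^3-98z)/343.
\]
Its eigenvalues $\pm7(\sqrt5\pm1)/2$ have moduli between $4.3$ and $11.4$.
\end{itemize}
For both links, $\alpha/\beta=\pm1$ at each zero of $1/\beta$.

Given $L\ge1$, define $\lambda_1=1$ and $\lambda_j(1-\lambda_{j+1})=(L-j)/(16L)$ for $1\le j<L$. By induction, $1/2\le\lambda_j<1$ for $2\le j\le L$. The \emph{graded chain} of length $L$ over a rooted network $h$ and a link consists of $L$ copies of each. The $j$th root is coupled to the $j$th entry with strength $\sqrt{\lambda_j}$. For $j<L$, the $j$th exit is coupled to the $(j+1)$th root with strength $\sqrt{1-\lambda_{j+1}}$. The resulting network $\tilde h$ is rooted at the first root.

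The added couplings form disjoint stars of norm one. Taking the Schur complement of $z-\tilde h$ onto the $L$ roots gives $(1/m_h-\alpha)I_L-\beta J$. Therefore
\begin{align}\label{compose}
m_{\tilde h}=\frac1\beta\,m_J(\chi),\qquad\chi\triangleq\frac{1/m_h-\alpha}{\beta}.
\end{align}

We apply this construction twice. A \emph{wire} of length $D$ is the graded chain over link I and a dimer, that is, a root coupled with strength $1$ to one \emph{partner} site. A wire has $6D$ sites and norm at most $3$. Its \emph{output} is its last exit. A \emph{comb} is the graded chain of length $L$ over link II and a wire. It has $L(6D+4)$ sites and norm at most $13$. Its \emph{spine} is the path formed by the roots of the wires and the copies of link II.

\begin{lem}\label{comb}
Wires and combs are controllable. A wire has $\tau\le CD$, and a comb has $\tau\le CLD$.
\end{lem}

\begin{proof}
\emph{Controllability.} Let $\tilde h\psi=z\psi$, where $\psi$ vanishes at the root. We show that $\psi=0$.

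A wire is a path starting at its root, with pendant sites attached. If $z\ne0$, eliminating the pendant sites leaves a three-term recurrence along the path, so $\psi=0$. The wire is also a tree with a perfect matching, consisting of the dimers and the first and last edges of the links. Its matrix is thus invertible, which settles $z=0$.

For a comb, let $h$ be the wire, let $h^\circ$ be $h$ with its root deleted, and let $b$ be the vector of couplings from the root to the rest of the wire. If $z$ is not an eigenvalue of $h^\circ$, eliminating the copies of $h^\circ$ leaves a three-term recurrence along the spine, so $\psi=0$. Otherwise $|z|\le3$ and $h^\circ\varphi=z\varphi$ for a real $\varphi\ne0$. Since the wire is controllable, $\varphi^\top b\ne0$. On each wire we have $(z-h^\circ)\psi^\circ=b\,\psi(\text{root})$. Multiplying by $\varphi^\top$ shows that $\psi$ vanishes at the root of every wire. Since $z$ is not an eigenvalue of link II, $\psi$ vanishes on the spine. It then vanishes on each wire by controllability.

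\emph{Delay.} Put $T=1$ when $\tilde h$ is a wire and $T=D$ when $\tilde h$ is a comb. Let $\Omega_1$ be the set of $z\in[-14,14]$ with $|\chi(z)|\le3/4$, and let $\Omega_2$ be the set of those with $3/4\le|\chi(z)|\le\infty$. We will verify the following bounds.
\begin{enumerate}
\item[(i)] $\chi^\#\le CT$ on $[-14,14]$.
\item[(ii)] $|\beta|$, $|1/\beta|$ and $|(1/\beta)'|$ are at most $C$ on $\Omega_1$.
\item[(iii)] $|1/(\beta\chi)|\le C$ and $|(1/(\beta\chi))'|\le CT$ on $\Omega_2$.
\end{enumerate}
They imply $\tau(\tilde h)\le CLT$, where $L$ is the length of the graded chain. Indeed, on $\Omega_1$ we have $|\chi'|\le CT$, so~\eqref{compose} and Lemma~\ref{hermite} give
\begin{align*}
|m_{\tilde h}'|\le CLT\big(1+m_J(\chi)^2\big)\le CLT\big(1+m_{\tilde h}^2\big).
\end{align*}
On $\Omega_2$ we write $m_{\tilde h}=\phi(1/\chi)/(\beta\chi)$, where $\phi(s)=e_1^\top(I-sJ)^{-1}e_1$. For $|s|\le4/3$ we have $|\phi|\le3$ and $|\phi'|\le9/2$. Also $|(1/\chi)'|\le CT$ on $\Omega_2$, so $|m_{\tilde h}'|\le CT$ there. For $|z|\ge14$, we have $|m_{\tilde h}'|\le1$ because $\|\tilde h\|\le13$.

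For a wire, $1/m_h=z-1/z$, and
\begin{align*}
\chi=\frac{(z^2-1)(z^2-2)(z^2-4)}{z^2}-(z^2-3)
\end{align*}
is a fixed rational function. This gives (i). We have $|\chi|=1$ at the zeros of $1/\beta$. At the only finite pole of $1/\beta$, which is the simple pole $z=0$, the function $\chi$ has a double pole. Thus $\beta$ has no zero or pole on the compact set $\Omega_1$, and $1/(\beta\chi)$ has no pole on the compact set $\Omega_2$. This gives (ii) and (iii), so a wire has $\tau\le CD$.

For a comb, $w=1/m_h$ satisfies $w^\#\le CD$ by the preceding case. Here $\chi=w/\beta-\alpha/\beta$, where $1/\beta$ and $\alpha/\beta$ are fixed polynomials. On $[-4,4]$, the polynomial $1/\beta$ has no zero. Hence $1+w^2\le C(1+\chi^2)$ and $|\chi'|\le C(1+|w|+|w'|)$, so $\chi^\#\le CD$ there. For $4\le|z|\le14$, the bound $\|h\|\le3$ gives $|m_h|\ge1/17$ and $|m_h'|\le1$. Hence $|w|$, $|w'|$ and $|\chi'|$ are at most $C$ there. This proves (i). The zeros of $1/\beta$ are interior to the latter region, and $|\chi|=1$ at them. Since $|\chi'|\le C$ there, $\Omega_1$ stays a fixed distance from these zeros. This proves (ii). Finally, (iii) follows from (i) because $1/\beta$ is a fixed polynomial.
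\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm1}}}
\begin{proof}
\emph{Step 1: a reference system.} Put $D=3\delta+2$. Let $H_0$ be the direct sum of $K$ combs, where the $k$th comb has $N_k$ wires of length $D$. It has $N(6D+4)=N(18\delta+16)$ sites. Number the wires $1,\dots,N$ in order, and take their outputs as the target sites. At the root $\ell_k$ of the $k$th comb, attach
\begin{align*}
\hat c_k=\sqrt{2/(1-|\zeta_k|^2)}\,\big(\hat a_{\ell_k}+\zeta_k\hat a_{\ell_k}^*\big).
\end{align*}
Then $\gamma_k=2$. By Lemmas~\ref{decay} and~\ref{comb}, the drift matrix $A_0$ satisfies~\eqref{rate}.

Each comb is a tree with zero diagonal. Let $\nu(x)$ be the distance of a site $x$ from the root of its comb. Conjugation by $\diag[i^{\nu(x)}]$ makes $A_0$ real, so the entry of $e^{A_0t}e_{\ell_k}$ at $x$ lies in $i^{\nu(x)}\mathbb R$. We apply Lemma~\ref{criterion} to all $n$ sites. It shows that the steady state is a pure product state, in which a site $x$ of the $k$th comb is in the state $(-1)^{\nu(x)+1}\zeta_k$. The output of the $j$th wire of a comb has $\nu=5(j-1)+4D-1$. Hence the reference system generates $B_0$.

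\emph{Step 2: factorization of $U$.} Every $2\times2$ unitary matrix has the form $\Phi R_\vartheta\Psi$, where $\Phi,\Psi$ are diagonal unitary matrices and $R_\vartheta$ is a rotation by $\vartheta\in[0,\pi/2]$. It is therefore the product of $\Phi R_{\vartheta/2}$ and $R_{\vartheta/2}\Psi$, and Lemma~\ref{splitter} applies to both factors. If the matrix is real, the factors can be taken real.

Factor each matrix of the mesh blockwise in this way, as $U^{(\nu)}=U_{3\nu+2}U_{3\nu}$, and put $U_p=I_N$ for all other $p\le D$. Then $U=U_D\cdots U_1$ and $U_1=I_N$. The blocks of $U_p$ are indexed by the sets $\{d,d+1\}\cap\{1,\dots,N\}$ with $d\equiv p\pmod2$.

\emph{Step 3: inserting the mesh.} The $p$th dimers and the $p$th copies of link I in the $N$ wires form \emph{stage} $p$. It consists of $N$ roots, $N$ partners, $N$ entries, $N$ exits and $2N$ inner sites. In $H_0$, the inner sites are coupled only to the entries and exits of their stage, through a $2N\times2N$ matrix $W_0$ with $W_0^\dagger W_0=\Gamma(I_N)$.

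Let $H_1$ be obtained by replacing $W_0$ in each stage $p$ by a matrix $W_p$ assembled as follows. For each $2\times2$ block of $U_p$, use Lemma~\ref{splitter}. For each $1\times1$ block, use link I with its exit column multiplied by the conjugate of that block. Then $W_p^\dagger W_p=\Gamma(U_p)$.

Put $Q_p=U_p\cdots U_1$, $Q_0=I_N$ and $T_p=\diag[Q_{p-1},Q_p]$. Since $T_p^\dagger\Gamma(U_p)T_p=\Gamma(I_N)$, the matrix $Y_p\triangleq W_pT_pW_0^{-1}$ is unitary, and $W_p=Y_pW_0T_p^\dagger$. Define a unitary matrix $\mathcal U$ that acts
\begin{itemize}
\item as $Q_{p-1}$ on the roots, on the partners and on the entries of stage $p$;
\item as $Q_p$ on the exits and as $Y_p$ on the inner sites of stage $p$;
\item as the identity on the copies of link II.
\end{itemize}
Apart from $W_0$, all couplings within the wires are multiples of $I_N$ between two groups of sites on which $\mathcal U$ acts by the same matrix. Also, $\mathcal U$ is the identity on the spines. Hence $H_1=\mathcal UH_0\mathcal U^\dagger$.

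Next, in each copy of link II, replace the two middle modes by their normalized sum and difference. The new modes have frequencies $7$ and $-7$ and are not coupled to each other. Each is coupled to the entry and to the exit with strength $\pm7/\sqrt2$. Let $H$ be the resulting matrix, and include this real change of basis in $\mathcal U$.

We keep the same reservoirs. Since $\mathcal Ue_{\ell_k}=e_{\ell_k}$, the new system is the reference system transformed by the passive unitary $\mathcal U$, and $A=\mathcal UA_0\mathcal U^\dagger$. Thus $\|H\|\le13$, the bound~\eqref{rate} holds, and the steady state is pure. Since $E^\top\mathcal U=UE^\top$, each $f_k$ is multiplied by $U$. By~\eqref{crit1}, the system generates $UB_0U^\top=B$. If the mesh is real, every $W_p$ is real, and so is $H$.

\emph{Step 4: placement in the lattice.} For $1\le p\le D$ and $0\le d\le N$ with $d\equiv p\pmod2$, let
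\begin{align*}
o(p,d)=\big(2(p+d),\,2(p-d)\big)\in4\mathbb Z^2.
\end{align*}
The cells $o(p,d)+\{-2,-1,0,1\}^2$ are disjoint. We place stage $p$ of wires $d$ and $d+1$ in this cell as follows, with coordinates relative to $o(p,d)$:
\begin{align*}
\begin{array}{r|cccc}
1&\text{partner}_d&\bullet&\text{exit}_d&\bullet\\
0&\text{root}_d&\text{entry}_d&\bullet&\text{exit}_{d+1}\\
-1& &\bullet&\text{entry}_{d+1}&\bullet\\
-2& & &\text{root}_{d+1}&\text{partner}_{d+1}\\\hline
 &-2&-1&0&1
\end{array}
\end{align*}
The inner sites occupy the positions $\bullet$ specified by Lemma~\ref{splitter}. If $d=0$ or $d=N$, only one wire is present, and we use its path in~\eqref{idle}. All couplings within a cell join nearest neighbours. The exit of wire $d$ is adjacent to its next root, which lies in the cell $(p+1,d-1)$. The exit of wire $d+1$ is adjacent to its next root, which lies in the cell $(p+1,d+1)$.

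The first root of wire $j$ is at $x_j=(2j,2-2j)$. For the copy of link II that follows it, place the entry at $x_j+(0,-1)$, the two middle modes at $x_j+(0,-2)$ and $x_j+(1,-1)$, and the exit at $x_j+(1,-2)$. These sites form a plaquette whose entry is adjacent to $x_j$ and whose exit is adjacent to $x_{j+1}$.

The plaquettes are disjoint and avoid the points $x_j$, and their sites have coordinate sum at most $2$. Since $U_1=I_N$, stage $1$ does not use the position $(-1,-1)$. Hence the only wire sites with coordinate sum at most $2$ are the points $x_j$, and no two sites coincide. This proves (C3). All sites lie in $[2,\,2(D+N)+1]\times[-2N,\,2D+1]$, which fits in a square with $2(D+N)+2=2N+6\delta+6$ points on each side.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm2}}}
\begin{proof}
We may assume $N\ge14400$. Call a Hermitian $N\times N$ matrix \emph{thin} if it is the sum of a Hermitian matrix of rank at most $N/60$ and a Hermitian matrix that is block diagonal for some partition of $\{1,\dots,N\}$ into sets of size at most $N/60$. Call a Hermitian matrix $M$ \emph{compatible} if $U^\dagger MU$ is real in case~(a), and if $M$ is real and commutes with $\sigma\triangleq OS_NO^\top$ in case~(b).

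\emph{Step 1: a generic property.} We claim that, for almost every $U$ or $O$,
\begin{align}\label{generic}
\text{every thin compatible matrix has an eigenvalue of multiplicity greater than $3N/4$.}
\end{align}
We count real dimensions of semialgebraic sets~\cite{BCR98}. The thin matrices form a set of dimension at most $N^2/60+2N^2/60=N^2/20$. Fix a thin $M$ whose eigenvalue multiplicities $\mu_j$ are all at most $3N/4$, so that $\sum\mu_j^2\le3N^2/4$.

In case~(a), the real symmetric matrices with the spectrum of $M$ form a manifold of dimension $(N^2-\sum\mu_j^2)/2$. Each of them equals $U^\dagger MU$ for a set of $U$ of dimension $\sum\mu_j^2$. Thus $M$ is compatible with a set of $U$ of dimension at most $7N^2/8$. The $U$ that violate~\eqref{generic} form a set of dimension at most $7N^2/8+N^2/20<N^2$, which is null.

In case~(b), $\sigma$ is uniformly distributed on a Grassmannian of dimension $\lfloor N^2/4\rfloor$. If $\sigma$ commutes with a real $M$, it preserves each eigenspace of $M$. Such $\sigma$ form a set of dimension at most $\sum\mu_j^2/4\le3N^2/16$. Since $3N^2/16+N^2/20<\lfloor N^2/4\rfloor$, the claim follows again.

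From now on, assume~\eqref{generic}, and suppose that a system with $\tw(\mathcal G)+1\le N/14400$ generates the state $B$ in question.

\emph{Step 2: a separator.} There is a set $\mathcal S$ of at most $N/240$ sites such that each component of $\mathcal G-\mathcal S$ contains at most $N/60$ target sites. To construct it, root an optimal tree decomposition. Choose a lowest node whose subtree contains more than $N/60$ target sites not yet discarded. Add its bag to $\mathcal S$, discard all sites occurring in that subtree, and repeat while possible. There are at most $60$ rounds, so $|\mathcal S|\le60(\tw(\mathcal G)+1)\le N/240$. Partition the target sites according to the components, with the target sites in $\mathcal S$ as singletons.

Let $A^\circ$ be $A$ with the sites of $\mathcal S$ deleted. In what follows, $s$ is real and avoids a finite exceptional set. By the Schur complement formula, $(s-A)^{-1}$ differs from $(s-A^\circ)^{-1}\oplus0$ by a matrix of rank at most $|\mathcal S|$. Define
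\begin{align*}
G(s)\triangleq E^\top(s-A)^{-1}E,\qquad F_k(s)\triangleq E^\top(s-A)^{-1}e_{\ell_k}.
\end{align*}
Then $G(s)$ is block diagonal up to a matrix of rank at most $|\mathcal S|$. Also, $F_k(s)=x_k+y_k$, where each $x_k$ is supported in one block and all the $y_k$ lie in one subspace of dimension at most $|\mathcal S|$.

Taking Laplace transforms in Lemma~\ref{criterion} gives
\begin{align}\label{laplace}
u_kB\overline{F_k(s)}=v_kF_k(s),\qquad G(s)B=B\overline{G(s)}.
\end{align}
These identities hold for $s\ge0$, and hence for negative $s$ as well, since both sides are rational.

\emph{Step 3: the vectors $F_k(s)$ span a space of dimension less than $N/4$.} Otherwise, choose $\lceil N/4\rceil$ linearly independent ones, and let $P=\sum F_kF_k^\dagger$, where the sum runs over the chosen indices. For these indices $u_k\ne0$, by~\eqref{laplace}. The difference
\begin{align*}
P-\sum x_kx_k^\dagger=\sum y_kF_k^\dagger+\sum x_ky_k^\dagger
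\end{align*}
has rank at most $2|\mathcal S|$. Since $4|\mathcal S|\le N/60$, both $P$ and its entrywise real part $\re P$ are thin.

In case~(a), the vector $x=U^\dagger F_k$ satisfies $\Lambda\overline x=(v_k/u_k)x$. Since $\Lambda>0$, the vector $x$ is a complex multiple of a real vector. Hence $P$ is compatible. In case~(b), $\sigma\overline{F_k}$ is a unimodular multiple of $F_k$. Hence $\sigma\overline P\sigma=P$, and $\re P$ is compatible.

In either case we have a thin compatible matrix whose rank lies between $N/4$ and $2\lceil N/4\rceil\le3N/4$. None of its eigenvalues has multiplicity greater than $3N/4$. This contradicts~\eqref{generic}.

\emph{Step 4: a scalar response function.} Let $M(s)\triangleq G(s)+G(s)^\dagger$. By Step~2, this matrix is thin. We show that it is compatible.

In case~(a), $\tilde G=U^\dagger GU$ satisfies $\tilde G\Lambda=\Lambda\overline{\tilde G}$ by~\eqref{laplace}. Together with the conjugate identity, this gives $\tilde G\Lambda^2=\Lambda^2\tilde G$. Hence $\tilde G$ commutes with $\Lambda$, and so $\tilde G$ is real. In case~(b), $A=A^\top$, so $M=G+\overline G$ is real. It commutes with $\sigma$ because $G\sigma=\sigma\overline G$.

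By~\eqref{generic}, there is a number $\theta(s)$ such that
\begin{align}\label{scalar}
\rank\big(M(s)-\theta(s)I_N\big)<N/4.
\end{align}
The function $\theta$ is rational. To see this, extend $M$ to the rational matrix function $G(s)+G(\overline s)^\dagger$, and take the square-free factorization of its characteristic polynomial over $\mathbb C(s)$. The multiplicities of the roots are preserved at all but finitely many $s$. So there is a nonconstant factor of multiplicity greater than $3N/4$, and this factor must be linear.

Since $\det(\theta I_N-M)$ vanishes identically, $\theta(s)$ is an eigenvalue of $M(s)$ for complex $s$ as well. As $A$ is Hurwitz, $M$ is bounded in the closed right half-plane, and so is $\theta$. Moreover, $sM(s)\to2I_N$ as $s\to\infty$, so
\begin{align}\label{infinity}
s\,\theta(s)\to2\qquad(s\to\infty).
\end{align}

\emph{Step 5: the contradiction.} For real $s$, equation~\eqref{drift} and the resolvent identity give
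\begin{align*}
G(s)+G(-s)^\dagger=\sum_k\gamma_kF_k(s)F_k(-s)^\dagger.
\end{align*}
By Step~3, this matrix has rank less than $N/4$. Adding its conjugate transpose, we obtain $\rank(M(s)+M(-s))<N/2$. Together with~\eqref{scalar}, this shows that $(\theta(s)+\theta(-s))I_N$ has rank less than $N$. Hence the rational function $\theta$ is odd. It is therefore bounded in both half-planes, and so it is constant. This contradicts~\eqref{infinity}.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm3}}}
\begin{proof}
The states $\zeta UU^\top$ form a homogeneous space of the unitary group, of dimension $N(N+1)/2$. Fix a coupling graph, the target sites and the reservoir site. The system is then specified by at most $(2\kappa+1)n+4$ real parameters, and the steady covariance matrix is a rational function of them. If there are fewer than $N(N+1)/2$ parameters, the states $\zeta UU^\top$ so generated form a null set. There are countably many choices of graph and sites, which proves the first claim.

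Here $A=-iH-\frac{\gamma_1}2e_{\ell_1}e_{\ell_1}^\top$. The decay rates $-\re\lambda$ of its $n$ eigenvalues $\lambda$ are positive and sum to $\gamma_1/2$. If $\gamma_1/2\le2\|H\|$, the smallest is at most $2\|H\|/n$. Otherwise, the closed discs of radius $\|H\|$ about $0$ and $-\gamma_1/2$ are disjoint. By the Bauer--Fike theorem~\cite{HJ12} and continuity of the eigenvalues, one eigenvalue lies in the second disc. The other $n-1$ rates then sum to at most $\|H\|$, so the smallest is at most $\|H\|/(n-1)\le2\|H\|/n$.
\end{proof}

\subsection*{\textbf{Proof of Lemma~\ref{criterion}}}
\begin{proof}
Let $\mathcal L$ be the Heisenberg generator of~\eqref{MME}, and let $\langle\cdot\rangle$ denote the steady-state expectation. If $\hat x$ is linear in $\hat a$ and $\hat a^*$, then
\begin{align*}
\mathcal L(\hat x^*\hat x)=\mathcal L(\hat x)^*\hat x+\hat x^*\mathcal L(\hat x)+\sum_k\big|[\hat x,\hat c_k]\big|^2.
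\end{align*}
The left side has zero expectation. Applying this to $\hat x(t)=e^{t\mathcal L}\hat x$, which decays to zero, we obtain
\begin{align}\label{energy}
\langle\hat x(t)^*\hat x(t)\rangle=\sum_k\int_t^\infty\big|[\hat x(s),\hat c_k]\big|^2ds.
\end{align}
The system generates $B$ if and only if $\langle\hat\xi_j^*\hat\xi_j\rangle=0$ for every entry of $\hat\xi=E^\top\hat a-BE^\top\hat a^*$. We have
\begin{align*}
\hat\xi(t)=E^\top e^{At}\hat a-BE^\top e^{\overline At}\hat a^*,\qquad[\hat\xi(t),\hat c_k]=u_kB\overline{f_k(t)}-v_kf_k(t).
\end{align*}
Thus~\eqref{energy} at $t=0$ proves the criterion~\eqref{crit1}.

Suppose~\eqref{crit1} holds. By~\eqref{energy}, every $\hat\xi_j(t)$ annihilates the steady state. Hence the scalar $[\hat\xi_j(t),\hat\xi_l]=(B\overline{g(t)}-g(t)B)_{jl}$ vanishes, which is~\eqref{crit2}.

Finally,~\eqref{drift} gives $\sum_k\gamma_k\int_0^\infty f_kf_k^\dagger\,dt=I_N$, so the vectors $f_k(t)$ span $\mathbb C^N$. By~\eqref{crit1}, $f_k=0$ if $u_k=0$, and otherwise $BB^\dagger f_k=B\overline Bf_k=|v_k/u_k|^2f_k$. This proves the claim about the singular values.
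\end{proof}

\end{document}
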